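# An Exact Auction Algorithm for Nonlinear Resource Allocation Using Polynomially Many Single-Source Problems

Claude

*Autonomous unpublished manuscript*

***Abstract*— We consider the Nonlinear Resource Allocation Problem (RAP), in which $N$ divisible resources are shared among $M$ tasks over a bipartite network with gains, and each task has a convex non-increasing cost. The auction of Bangla and Castañón finds a near-optimal solution in a number of steps that is pseudo-polynomial in the gains. Later methods for general costs are polynomial, but they are approximate and depend on the magnitude of the data. In this paper, we give a deterministic auction that finds an exact optimum in $O(n^4\log n)$ real arithmetic operations, where $n=N+M$. It makes $O(n^3\log n)$ calls to subroutines that evaluate a task's demand at a given price and solve instances with one resource. These bounds do not depend on the gains, supplies or costs, and the costs need not be differentiable or strictly convex. For the exponential costs of search theory, the whole algorithm takes $O(n^4\log n)$ real operations, counting $\exp$ and $\ln$ as operations.**

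## I. INTRODUCTION

In a Nonlinear Resource Allocation Problem (RAP), divisible resources of differing effectiveness are split among tasks, and each task pays a convex cost of the effective amount it receives. With exponential costs, this is the problem of distributing search effort [2]. With logarithmic costs, it is the Eisenberg–Gale program for a linear Fisher market. We write $N$, $M$ and $A$ for the numbers of resources, tasks and arcs, and $n=N+M$.

Bangla and Castañón [1] solve RAP by forward and reverse auctions with $\epsilon$-scaling. Their main result bounds the flow pushes in each of $O(\ln(\epsilon^0/\epsilon))$ scaling phases by $O(N^3A\Gamma+N^2AC)$. Here $C$ is the ratio of the largest gain to the smallest, and $\Gamma$ depends on the gains of paths and cycles. Both can be arbitrarily large on a fixed graph.

Polynomial bounds are known for the larger class of convex generalized flows. Végh's algorithm [3] takes $\tilde O(A^2\log(W/\epsilon))$ operations, where $W$ measures the magnitude of the data. The recent randomized method of Jiang, Li, Sidford and Zhang [4] takes $\tilde O((n\sqrt A+A)\log(W/\epsilon))$ time under smoothness and barrier-access assumptions. Both return approximations. The methods of Einbu [5] and Washburn [2] are exact for well-behaved costs, but we know of no polynomial bound for them.

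Exact algorithms whose operation count depends only on the problem size are known in special cases. These include piecewise linear costs, through generalized flow maximization [6], [7], and logarithmic costs [8] together with their quasi-linear variant [9]. They also include convex costs without gains, given suitable oracles [10], [11]. Some oracle is unavoidable: Hochbaum [12] ruled out strongly polynomial algorithms for nonlinear allocation in the comparison and algebraic tree models, even for one resource.

In this paper, we show that, for counting real arithmetic operations, the one-resource problem is the only obstacle. Given subroutines for it and for evaluating demands, we solve every RAP exactly in $O(n^4\log n)$ operations. This removes $\Gamma$, $C$ and $\epsilon$ from the bound of [1], and it extends Orlin's operation count for logarithmic costs [8] to all convex non-increasing costs. To our knowledge, it is the first exact method for arbitrary gains and costs whose operations and oracle calls are bounded by a polynomial in $n$ alone. We do not bound the bit length of the numbers involved.

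We take three ideas from Végh [6] and Olver and Végh [7]. The first is to contract arcs that carry abundant flow, which goes back to Tardos [13] and Orlin [14]. The second is to lower prices together with the unit of flow. The third, from [7], is to work with an integral flow that may be infeasible, provided a feasible flow on tight arcs exists.

In those works the supplies and demands are fixed. With nonlinear costs, the supply of a contracted node shrinks as its price falls, and a demand can stay negligible over an arbitrarily long range of prices. Our new ingredient is a way to leave such demands out of the flow, cover them from a reserve, and detect when they become significant.

Section II formulates the problem and states the theorem. Sections III and IV describe the contracted network and the state of the auction. Section V presents the auction, and Section VI adds contraction and proves correctness. Section VII bounds the complexity, and Section VIII concludes.

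## II. PROBLEM FORMULATION

Let $(\mathcal W,\mathcal T,\mathcal E)$ be a bipartite graph with $N$ sources, $M$ sinks and no isolated nodes. Source $i$ has supply $s_i>0$, and arc $(i,j)$ has gain $c_{ij}>0$. Sink $j$ has a closed, convex, non-increasing cost $f_j$ on $[0,\infty)$ that is finite on $(0,\infty)$. RAP is
$$\min_{\mathbf x\ge0}\ \sum_j f_j(z_j)\quad\text{subject to}\quad\sum_jx_{ij}=s_i,\qquad\sum_ic_{ij}x_{ij}=z_j.\tag{1}$$

Let $f_j^+$ be the right derivative. The least and greatest *demand* of sink $j$ at price $p\ge0$ are
$$\Theta_j^-(p)=\inf\{z\ge0:f_j^+(z)\ge-p\},\qquad\Theta_j^+(p)=\inf\{z\ge0:f_j^+(z)>-p\},$$
with $\inf\emptyset=\infty$. Let $\Theta_j(p)$ be the set of reals between them. Both functions are non-increasing and tend to $0$ as $p\to\infty$. The function $\Theta_j^-$ is right-continuous, and its left limit is $\Theta_j^+$. For a source we put $\Theta_i^\pm\equiv-s_i$.

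The dual of (1) minimizes $\sum_kh_k(p_k)$ over node prices $\mathbf p\ge0$ with $p_i\ge c_{ij}p_j$ on all arcs. Here $h_i(p)=s_ip$ and $h_j(p)=\sup_{z\ge0}\{-f_j(z)-pz\}$, so $h_k$ is convex with right derivative $-\Theta_k^-$.

The constraints of (1) are linear and have a solution with $\mathbf z>0$. By convex duality [15], both problems have optimal solutions, and feasible $\mathbf x$ and $\mathbf p$ are both optimal exactly when
$$p_i=c_{ij}p_j\ \text{ whenever }x_{ij}>0,\qquad z_j\in\Theta_j(p_j)\ \text{ for all }j.\tag{2}$$
For the analysis we fix one optimal pair $(\mathbf x^*,\mathbf p^*)$.

We count arithmetic operations and comparisons on real numbers. The costs are accessed through two subroutines.

- **Demand evaluation.** Given $j$ and $p\ge0$, return $\Theta_j^\pm(p)$. This is the price-to-demand map also used in [1].
- **Single-source call.** Given $J\subseteq\mathcal T$, weights $\omega_j>0$ and $s\ge0$, return the endpoints of the interval of $t\ge0$ with
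$$\textstyle\sum_{j\in J}\omega_j\Theta_j^-(\omega_jt)\le s\le\sum_{j\in J}\omega_j\Theta_j^+(\omega_jt).$$
Return $\infty$ if the interval is empty. The *size* of the call is $|J|$.

The second subroutine returns the optimal source prices of a RAP with one source, supply $s$ and gains $1/\omega_j$.

**Theorem 1:** Given these subroutines, a deterministic algorithm computes an exact optimal flow and exact optimal prices for (1). It uses $O(n^4\log n)$ arithmetic operations, $O(n^3\log n)$ demand evaluations, and single-source calls of total size $O(n^3\log n)$.

## III. BLOCKS

The algorithm groups nodes whose optimal prices are known to be proportional. It keeps a partition of the nodes into *blocks*, with weights $\omega_k>0$, such that
$$p_k^*=\omega_kP_v\quad\text{for all }k\in v,$$
for some unknown block prices $P_v$. Initially the blocks are single nodes of weight 1.

Write $y^+=\max\{y,0\}$. The net demand and the supply of block $v$ at price $t$ are
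$$\Theta_v^\pm(t)=\sum_{k\in v}\omega_k\Theta_k^\pm(\omega_kt),\qquad S_v^\pm(t)=\big(-\Theta_v^\mp(t)\big)^+.$$
Let $\Theta_v(t)$ and $S_v(t)$ be the corresponding intervals, and let $\Phi_v(z)=\inf\{t\ge0:\Theta_v^-(t)\le z\}$. Computing $\Phi_v(z)$ takes at most one single-source call. We have
$$\Theta_v^-(t)\le z\iff t\ge\Phi_v(z),\tag{3}$$
and $z\in\Theta_v(\Phi_v(z))$ whenever $0<\Phi_v(z)<\infty$.

An arc $(i,j)$ with $i\in u$ and $j\in v$ becomes an arc from $u$ to $v$ of gain $c_{ij}\omega_j/\omega_i$. No closed walk of blocks will have gain above 1. Let $\gamma_{uv}$ be the largest gain of a directed walk from $u$ to $v$, or $0$ if there is none. Then $\gamma_{uu}=1$ and $\gamma_{uw}\ge\gamma_{uv}\gamma_{vw}$. Block prices $t_v\ge0$ are dual feasible exactly when $t_u\ge\gamma_{uv}t_v$ for all $u,v$.

We first replace the optimal flow by direct shipments between blocks.

**Lemma 1:** There are shipments $X_{uv}\ge0$, on pairs $u\ne v$ with $\gamma_{uv}>0$ and $P_u=\gamma_{uv}P_v$, such that no block both sends and receives. The net inflows $Z_v=\sum_u\gamma_{uv}X_{uv}-\sum_wX_{vw}$ satisfy
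$$Z_v\ge\Theta_v^+(t)\ \text{ for }t>P_v,\qquad Z_v\le\Theta_v^-(t)\ \text{ for }0<t<P_v.\tag{4}$$

*Proof:* Put $z_i^*=-s_i$ for sources, and let $\zeta_v=\sum_{k\in v}\omega_kz_k^*\in\Theta_v(P_v)$. By (2), the flow $\mathbf x^*$ induces shipments on the allowed pairs with $Z\ge\zeta$. Among all such shipments, choose one that minimizes $\sum X_{uv}$.

Suppose $X_{uv}$ and $X_{vw}$ are both positive. Reduce them by $\varepsilon$ and $\gamma_{uv}\varepsilon$ respectively, and add $\varepsilon$ to $X_{uw}$ if $u\ne w$. This pair is allowed, since $P_u=\gamma_{uv}\gamma_{vw}P_w\le\gamma_{uw}P_w\le P_u$. No net inflow falls, but the sum does, a contradiction.

Finally, $\sum_vP_vZ_v=0=\sum_vP_v\zeta_v$. Hence $Z_v=\zeta_v$ whenever $P_v>0$, and (4) follows by monotonicity. ∎

Next we attach to each block $v$ a quantity $\lambda_v$ that measures how much it could buy from one other block. Let $u\neq v$ contain a source, and suppose $\gamma=\gamma_{uv}>0$. One single-source call finds the least $t_0\ge0$ with $\Theta_v^-(t_0)+\gamma\Theta_u^-(\gamma t_0)\le0$. Define
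$$\lambda_{uv}=\max\{\Theta_v^-(t_0),\ \gamma S_u^-(\gamma t_0)\},\qquad\lambda_v=\max_u\lambda_{uv},$$
with $\lambda_v=0$ if there is no such $u$. These numbers are finite and nonnegative.

**Lemma 2:** Let $t>0$.

(a) If $\Theta_v^-(t)<\lambda_v$, then $\gamma_{uv}S_u^-(\gamma_{uv}t)\ge\lambda_v$ for some block $u$.

(b) If $\gamma_{uv}S_u^+(\gamma_{uv}t)>\lambda_v$ for some block $u$, then $\Theta_v^-(t)\le\lambda_v$.

*Proof:* (a) We may assume $\lambda_v>0$. Take $u$ with $\lambda_{uv}=\lambda_v$. If $t<t_0$, then $\Theta_v^-(t)>-\gamma\Theta_u^-(\gamma t')$ for all $t'\in(t,t_0)$. Letting $t'\uparrow t_0$, and using $\Theta_v^-(t)\ge\Theta_v^-(t_0)$, gives $\Theta_v^-(t)\ge\lambda_{uv}$, contrary to assumption. If $t=t_0$, the claim follows from the definition. If $t>t_0$, then $\gamma S_u^-(\gamma t)\ge\gamma S_u^+(\gamma t_0)\ge\lambda_{uv}$.

(b) If $u=v$, then $\Theta_v^-(t)<0$. Otherwise $t\ge t_0$, since $t<t_0$ would give $\gamma S_u^+(\gamma t)\le\gamma S_u^-(\gamma t_0)\le\lambda_v$. Hence $\Theta_v^-(t)\le\Theta_v^-(t_0)\le\lambda_v$. ∎

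## IV. SELLERS AND BUYERS

Fix the constants
$$\delta=\frac1{8n},\qquad G=6n,\qquad K=nG+1.$$
The auction measures money in a *unit* $\Delta>0$. Each block is a *seller* or a *buyer* and has a price $p_v>0$ and a quantity $q_v\ge0$. A quantity is *admissible* if it lies in $S_v(p_v)$ for a seller, or in $\Theta_v(p_v)$ for a buyer. Quantities are always admissible. The *value* of a block is $m_v=p_vq_v/\Delta$.

A seller–buyer pair $(u,v)$ is *tight* if $p_u=\gamma_{uv}p_v$. The auction keeps a nonnegative integer flow $\varphi_{uv}$ from sellers to buyers, measured in units of money. Let $\varphi(v)$ be the total flow at $v$, and let $F=\sum\varphi_{uv}$. The *surplus* is $g_u=m_u-\varphi(u)$ for a seller and $g_v=\varphi(v)-m_v$ for a buyer.

For a block $u$ containing a source, let $\pi_u(\Delta)$ be the unique $t$ with $tS_u^-(t)\le\Delta\le tS_u^+(t)$. This is the price at which its supply is worth one unit. For other blocks put $\pi_u=\infty$. Then
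$$\pi_u(\Delta)\ge t\iff tS_u^-(t)\le\Delta,\qquad\pi_u(\Delta)\le t\iff tS_u^+(t)\ge\Delta.\tag{5}$$
When finite, $\pi_u(\Delta)$ is non-decreasing and $\pi_u(\Delta)/\Delta$ is non-increasing, so $\pi_u$ is continuous. The algorithm never computes $\pi_u$. It only makes comparisons through (5).

The *ask* of a seller $u$ and the *offer* to a block $v$ are
$$\alpha_u=\max\{p_u,\pi_u(\Delta)\},\qquad o_v=\min\{\alpha_u/\gamma_{uv}:u\text{ a seller},\ \gamma_{uv}>0\}.$$
We have $\alpha_u=p_u$ if $m_u\ge1$, and $\alpha_u=\pi_u(\Delta)$ if $m_u\le1$. For a seller containing a source,
$$\alpha_uS_u^-(\alpha_u)\le\max\{m_u,1\}\,\Delta\le\alpha_uS_u^+(\alpha_u).\tag{6}$$

A seller may itself want to buy at the price offered to it. We bound this demand by a stored number $d_v$, called its *lot*. When the demand becomes significant, the seller is *converted* into a buyer. Blocks change only by *merging* two into one.

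The following invariants are maintained.

- **(I1)** $p_u\ge\gamma_{uv}p_v$ for every seller $u$ and buyer $v$, and $\varphi$ uses only tight pairs.
- **(I2)** Buyers have $m_v\ge\delta$ and $g_v\le1$. Sellers with $\varphi(u)>0$ have $g_u\ge2$. The sum of $(g_u-4)^+$ over sellers is at most six times the number of merges so far.
- **(I3)** There is a real flow $\psi\ge0$ on tight pairs with $\psi(v)=m_v$ for every buyer. Each seller with $\psi(u)>0$ has $m_u\ge1$ and $m_u-\psi(u)\ge(1-\eta)\min\{m_u,2\}$. Here $\eta$ is $2\delta$ times the number of conversions so far.
- **(I4)** Every seller $v$ has $\Theta_v^-(o_v)\le d_v$ and
$$\min\{\lambda_v,\delta\Delta/o_v\}\le d_v\le\min\{\lambda_v,2\delta\Delta/o_v\}.$$
- **(I5)** $F\le(n-1)G+1$.

The flow $\psi$ appears only in the analysis. We record four observations, none of which uses (I4).

1) Fewer than $2n$ blocks ever exist, and each is converted at most once, so $\eta\le1/2$. By (I2), $\sum_vg_v^+\le G$. The total value of the sellers is therefore at most $F+G\le K$. By (I3), the total value of the buyers is no larger.

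2) By the inequalities for $\gamma$, we have $o_u\ge\gamma_{uv}o_v$ for all blocks. By (I1) and (I3), $o_v=p_v$ for buyers. Hence $p_u\ge\gamma_{uv}p_v$ for every block $u$ and buyer $v$. All offers are finite, since every block is reachable from one that contains a source.

3) If $\Theta_v^-(o_v)<\lambda_v$, then $o_v\lambda_v\le K\Delta$. To see this, assume $\lambda_v>0$ and take $u$ from Lemma 2(a). It is not a buyer, since a buyer has $\gamma_{uv}o_v\le p_u$ and $S_u^-(p_u)=0$. So it is a seller with $\gamma_{uv}o_v\le\alpha_u$, and (6) applies.

4) If $o_v\lambda_v<\Delta$, then $\Theta_v^-(o_v)\le\lambda_v$. Indeed, the seller attaining $o_v$ has $\gamma_{uv}S_u^+(\gamma_{uv}o_v)\ge\Delta/o_v$ by (5), and Lemma 2(b) applies. This observation holds for any prices and unit.

The invariants keep the asks above the optimal prices. The reason is that each seller's reserve covers all the demands left out of the flow.

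**Proposition 1:** Under (I1)–(I5), $P_u\le\alpha_u$ for every seller. Hence $P_v\le o_v$ for every block.

*Proof:* Suppose that $r=\max_uP_u/\alpha_u>1$, and let $U$ be the set of sellers attaining this maximum. Dual feasibility gives $P_v\le ro_v$ for all blocks. Let $Y$ be the set of blocks with equality.

By (4) and (6), each $u\in U$ ships at least $\max\{m_u,1\}\Delta/\alpha_u$ in Lemma 1. If it ships to $v$, then $P_v=r\alpha_u/\gamma_{uv}\ge ro_v$. So $v\in Y$ and $\alpha_u=\gamma_{uv}o_v$.

For $v\in Y$, (4) gives $Z_v\le\Theta_v^-(o_v)$. This is at most $q_v$ for a buyer and at most $d_v$ for a seller. Therefore
$$\sum_{u\in U}\max\{m_u,1\}\le\sum_{v\in Y}\frac{o_vZ_v^+}{\Delta}\le\sum_{\text{buyers }v\in Y}m_v+2\delta n.$$

If $\psi_{uv}>0$ and $v\in Y$, then $P_u\ge\gamma_{uv}P_v=r\alpha_u$, so $u\in U$. By (I3), the last sum is at most $\sum_{u\in U}(\max\{m_u,1\}-\frac12)$. Since $U\ne\emptyset$ and $2\delta n=\frac14$, this is a contradiction. ∎

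A large flow now certifies that two optimal prices are proportional.

**Proposition 2:** Under (I1)–(I5), if $\varphi_{ab}>G$, then $P_a=\gamma_{ab}P_b$.

*Proof:* Otherwise $\theta:=P_b/p_b<P_a/p_a\le1$, where the last inequality uses $\alpha_a=p_a$. Let $Y=\{v:P_v\le\theta p_v\}$. It contains $b$ but not $a$.

By (4), each buyer $v\in Y$ receives at least $q_v>0$ in Lemma 1. A block $u$ shipping to it has $P_u=\gamma_{uv}P_v\le\theta p_u$, so $u\in Y$. Since $u$ sends, it is a seller, and by (4) it ships at most $q_u$ in total. As $p_u\ge\gamma_{uv}p_v$, the buyers in $Y$ have no more total value than the sellers in $Y$.

If $u\in Y$ and $\varphi_{uv}>0$, then $P_v\le P_u/\gamma_{uv}\le\theta p_v$. So no flow of $\varphi$ leaves $Y$, and
$$\varphi_{ab}\le\sum_{\text{buyers in }Y}\varphi(v)-\sum_{\text{sellers in }Y}\varphi(u)\le\sum_{v\in Y}g_v\le G.$$
This contradicts $\varphi_{ab}>G$. ∎

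## V. DESCENDING AUCTION

An iteration has a price phase and an allocation phase. It starts with the support of $\varphi$ a forest and all $\varphi_{uv}\le G$. The price phase multiplies the unit by a *level* $\tau\in(0,1]$. Each price falls in proportion until it is stopped.

**Price Phase:**

*Step 1: (Set limits)* Define a limiting quantity $\bar q_v$ and a level $\rho_v$ as follows.

- For a buyer with $g_v\le0$, put $\bar q_v=q_v$ and $\rho_v=1$.
- For any other buyer, put $\bar q_v=\varphi(v)\Delta/p_v$ and $\rho_v=\Phi_v(\bar q_v)/p_v$.
- For a seller with $\varphi(u)>0$, put $\bar q_u=(\varphi(u)+2)\Delta/p_u$ and $\rho_u=\Phi_u(-\bar q_u)/p_u$.
- For any other seller, put $\rho_u=0$.

By (3) and (I2), every $\rho_v$ is at most 1.

*Step 2: (Find stopping levels)* Compute the least numbers $\tau_v\ge\rho_v$ such that, for sellers $u$ and buyers $v$,
$$\tau_u\ge\tau_v\gamma_{uv}p_v/p_u,\qquad\tau_v\ge\tau_u\ \text{ if }\varphi_{uv}>0.\tag{7}$$
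All multipliers are at most 1, so Dijkstra's algorithm applies. It makes each block with $\tau_v>0$ either a *root*, with $\tau_v=\rho_v$, or a child that inherits its level from a *parent* through an equality in (7). Begin by making the buyers with $g_v\le0$ roots and settling all blocks that inherit level 1 from them. Let $R$ be the set settled at that point.

The *state at level $\tau$* has unit $\tau\Delta$, flow $\varphi$, and prices
$$p_v(\tau)=\max\{\tau,\tau_v\}\,p_v.$$
A root with $\tau\le\tau_v$ has quantity $\bar q_v$. Every other block has the admissible quantity nearest to $q_v$. We write $m_v(\tau)$, $o_v(\tau)$, and so on, for the quantities of this state.

*Step 3: (Find the next event)* The *push level* of a seller $u$ is the largest $\tau\in(0,\tau_u]$ with $g_u(\tau)\ge4$, or $0$ if there is none. The *lot level* of a seller $v$ is the infimum of the $\tau\in(0,1]$ with
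$$\Phi_v(d_v)\le o_v(\tau)\quad\text{and}\quad o_v(\tau)\,d_v\le2\delta\tau\Delta.\tag{8}$$
Let $\tau^*$ be the largest of all push and lot levels. If $\tau^*=0$, the auction stops. Otherwise move to the state at level $\tau^*$.

As $\tau$ falls, $o_v(\tau)$ is continuous and does not rise, while $o_v(\tau)/\tau$ does not fall. So each inequality in (8) holds on an interval ending at 1. These intervals can be computed from (3) and (5):

- The first inequality says that, for every seller $u$ with $t=\gamma_{uv}\Phi_v(d_v)>0$, either $p_u(\tau)\ge t$ or $\tau\Delta\ge tS_u^-(t)$.
- For $d_v>0$, the second says that, for some seller $u$ with $y=2\delta\gamma_{uv}/d_v>0$, both $p_u(\tau)\le y\tau\Delta$ and $\Phi_u(-1/y)\le y\tau\Delta$.

The numbers $S_u^-(t)$ and $\Phi_u(-1/y)$ are stored until $d_v$ or the partition changes. Push levels are explicit, because $m_u(\tau)$ is proportional to $1/\tau$ for $\tau\le\tau_u$.

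**Lemma 3:** For every positive $\tau\in[\tau^*,1]$, the state at level $\tau$ satisfies (I1)–(I5). Moreover, $g_u(\tau)\le4$ for each seller with $\tau<\tau_u$.

*Proof:* By (7), the price inequalities hold at every level, and the two ends of a pair carrying flow have the same stopping level. This gives (I1). Write
$$m_v(\tau)=\kappa_vm_v^\circ,\qquad\kappa_v=\max\{\tau,\tau_v\}/\tau\ge1,\qquad m_v^\circ=p_vq_v(\tau)/\Delta.\tag{9}$$
Prices only fall, so $m_v^\circ\ge m_v$ for buyers and $m_u^\circ\le m_u$ for sellers. Since $p_v(\tau)\ge\rho_vp_v$, (3) shows that no quantity passes its limit. Thus $m_v^\circ\le\varphi(v)$ for buyers outside $R$, and $m_u^\circ\ge\varphi(u)+2$ for sellers with flow.

A seller with $\tau\ge\tau_u$ gains no surplus. A seller with $\tau<\tau_u$ has $g_u(\tau)\le4$, because $\tau$ is at least its push level. This proves (I2).

The blocks in $R$ keep their prices and quantities. The set $R$ contains every seller tight to one of its buyers, and no flow of $\varphi$ enters or leaves it. For buyers in $R$, replace $\psi_{uv}$ by $\psi_{uv}/\tau$. Their sellers' values are also divided by $\tau$, so the conditions of (I3) persist.

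For a buyer $v\notin R$, take the flows $\kappa_v\varphi_{uv}$ and reduce them to total $m_v(\tau)$. Its sellers lie outside $R$ and retain at least $2\kappa_v\ge2$. This proves (I3). Note that the new $\psi$ serves buyers outside $R$ only on the support of $\varphi$.

Finally, (I4) follows from (8) and the monotonicity of $o_v(\tau)/\tau$, and $F$ is unchanged. ∎

The allocation phase handles one event whose level is $\tau^*$. Its symbols refer to the new state.

**Allocation Phase:**

*Step 1: (Push)* If the event is the push level of $u$, follow parents from $u$ to a root $r$. If $r$ is a seller with $g_r\ge3$, exit. Otherwise add one unit to $\varphi$ on each pair leading from a seller to its parent, remove one unit on each pair leading from a buyer to its parent, and exit.

*Step 2: (Examine a lot)* Otherwise the event is the lot level of a seller $v$.

- (a) If the first inequality in (8) fails at all lower levels, put $t=\Phi_v(d_v)$ and $q=d_v$, and go to Step 3.
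- (b) Otherwise put $t=2\delta\Delta/d_v$. If $\Theta_v^-(t)\le d_v/2$, halve $d_v$ and exit. If not, put $q=\Theta_v^-(t)$ and go to Step 3.

*Step 3: (Convert)* Make $v$ a buyer with price $t$ and quantity $q$. For every seller $u$ with $m_u<1$ and $p_u\le\gamma_{uv}t$, set $p_u=\gamma_{uv}t$ and $q_u=\min\{S_u^+(p_u),\Delta/p_u\}$.

**Lemma 4:** The allocation phase preserves (I1)–(I5). It increases $F$ only by a push to a buyer root, and then by one.

*Proof:* All blocks on a push path have stopping level at least $\tau^*$, so its pairs are tight. A push leaves $g_u\ge3$. It raises the surplus of a buyer root from at most 0 to at most 1, or that of a seller root from less than 3 to less than 4. Prices and values do not change. So the invariants persist, with (I5) holding because $F\le(n-1)G$ before the push.

In Step 2, continuity gives $t=o_v$. Halving makes $d_v=\delta\Delta/o_v$, which preserves (I4). For a conversion we claim three facts:

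- $q$ is admissible, with $\delta\le tq/\Delta\le2\delta$;
- some seller $u\ne v$ attains $o_v$;
- $v$ sends no flow in $\varphi$ or $\psi$.

In case (b), the first fact follows from (I4). Since $\Theta_v^-(t)>0$, (5) gives $\alpha_v>t$, which proves the second. If $v$ sent flow to $w$, then $\alpha_v=\gamma_{vw}p_w\le o_v$ by Observation 2, which is impossible.

In case (a), $d_v\ne\lambda_v$. Otherwise Observation 4 would keep the first inequality of (8) true slightly below $\tau^*$. So (I4) gives the bounds on $tq/\Delta$, and $q\in\Theta_v(t)$ because $t=\Phi_v(q)>0$.

Still in case (a), we have $o_v(\tau)<t$ for all $\tau<\tau^*$, and
$$\Theta_v^-(t')>d_v\ge0\quad\text{for all }t'<t.\tag{10}$$
By (5) and (10), the ask of $v$ is never below $t$. So other sellers attain the offer below $\tau^*$, and by continuity one of them attains it at $\tau^*$.

Suppose that $v$ sends flow to $w$. Then $\gamma_{vw}p_w(\tau^*)=\alpha_v\ge t$. For $\tau<\tau^*$, the price inequalities give $\gamma_{vw}p_w(\tau)\le o_v(\tau)<t$. Hence $\tau_w<\tau^*$ and $w\notin R$. By the construction in Lemma 3, $\varphi_{vw}>0$, so $\tau_v=\tau_w$. For $\tau_v<\tau<\tau^*$ we then have $p_v(\tau)<t$, while $\tau\ge\rho_v$ gives $\Theta_v^-(p_v(\tau))\le-\bar q_v<0$. This contradicts (10) and proves the claim.

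The sellers changed in Step 3 carry no flow, and their new prices are at most $\pi_u(\Delta)$. By (5), their new quantities are admissible and their asks are unchanged. Their values stay at most 1. Sellers with $m_u\ge1$ already have $p_u=\alpha_u\ge\gamma_{uv}t$. So (I1) and (I2) hold.

The seller $u$ attaining $o_v$ is now tight to $v$ and has $m_u\ge1$. Setting $\psi_{uv}=m_v\le2\delta$ gives (I3) with the new $\eta$. Removing the ask of $v$ changes no offer, because $\alpha_u/\gamma_{uw}\le t/\gamma_{vw}\le\alpha_v/\gamma_{vw}$ whenever $\gamma_{vw}>0$. So (I4) holds as well. ∎

## VI. MERGING

When $\varphi_{ab}>G$, Proposition 2 allows us to merge the seller $a$ with the buyer $b$.

**Merge $a$ and $b$:**

*Step 1: (Form the block)* Rescale the weights in $b$ so that $\gamma_{ab}=1$. Then $P_a=P_b$ and $p_a=p_b=:p$. Form $w=a\cup b$ with price $p$, and let $\beta=m_b-m_a$. If $\beta\ge\delta$, make $w$ a buyer with quantity $q_b-q_a$. Otherwise make it a seller with quantity $(q_a-q_b)^+$ and lot $2\delta\Delta/p$. The new gains are
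$$\gamma'_{uw}=\gamma_{ub},\qquad\gamma'_{wv}=\gamma_{av},\qquad\gamma'_{uv}=\max\{\gamma_{uv},\gamma_{ub}\gamma_{av}\}.$$

*Step 2: (Shortcut)* Delete the flow on $(a,b)$. Replace equal amounts of flow on pairs $(u,w)$ and $(w,v)$ by flow on $(u,v)$, until $w$ only sends or only receives.

*Step 3: (Trim)* If $w$ is a buyer, delete its outgoing flow, then delete incoming units while $g_w>1$. If $w$ is a seller, delete its incoming flow, then delete outgoing units while $\varphi(w)>0$ and $g_w<2$.

*Step 4: (Reset lots)* Recompute all $\lambda_v$. For each seller $v$, let $d'$ be the first of $\lambda_v,\lambda_v/2,\lambda_v/4,\dots$ with $o_vd'\le2\delta\Delta$, testing this by (5). Replace $d_v$ by $\min\{\lambda_v,\max\{d_v,d'\}\}$.

**Lemma 5:** A merge preserves (I1)–(I5) and does not increase $F$. Step 4 makes $O(\log n)$ tests per seller.

*Proof:* All walks from $\{a,b\}$ to $\{a,b\}$ have gain at most 1, so no closed walk of gain above 1 appears. Also $\gamma_{ub}\ge\gamma_{ua}$ and $\gamma_{av}\ge\gamma_{bv}$, which gives the formulas for $\gamma'$. The new quantity is admissible, since $q_b-q_a\in\Theta_w(p)$.

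For a seller $u$ and a buyer $v$, we have $p_u\ge\gamma_{ub}p$ and $p\ge\gamma_{av}p_v$. This gives the inequalities of (I1) and shows that the shortcut pairs are tight. Clearly $F$ does not increase.

For (I2), only the bound on $\sum(g_u-4)^+$ needs checking. Let $k=\varphi(b)-\varphi(a)$, so that $k-\beta=g_a+g_b\le g_a+1$. Let $h$ be the number of incoming units deleted. Each raises another seller's surplus by one.

- If $w$ is a buyer, then $h\le g_a+1$.
- If $w$ is a seller and $k>0$, then $h+g_w=k+(-\beta)^+\le g_a+2$.
- If $w$ is a seller and $k\le0$, then $h=0$ and $g_w\le\max\{g_a+2,3\}$.

In each case the sum grows by at most $g_a+2-(g_a-4)^+\le6$.

For (I3), shortcut $\psi$ in the same way. Since $m_a\ge2$, the net inflow of $\psi$ at $w$ is at least $\beta+2(1-\eta)\ge\beta+1$. If this inflow is positive, reduce it to $\beta$ when $w$ is a buyer and to $0$ when $w$ is a seller. Otherwise $w$ is a seller with $m_w=-\beta\ge1$, and it sends at most $m_w-2(1-\eta)$. Either way (I3) holds.

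In the first of these cases, a seller of value at least 1 is tight to $w$. In the second, $\alpha_w=p$. Since $\alpha_u\ge\gamma_{ub}p$ for all other sellers, $o_w=p$ in both cases.

The other offers are unchanged. Each new term in the minimum defining $o_v$ is an old term or is at least $p/\gamma_{av}$, which was the term of $a$. Conversely, the new offer is at most $o_w/\gamma_{av}$ and at most every other old term. So before Step 4, every seller, including $w$ if it is one, satisfies
$$\Theta_v^-(o_v)\le d_v\le2\delta\Delta/o_v.\tag{11}$$

If $d'=\lambda_v$, the new lot is $\lambda_v$, and (I4) follows from Observation 4. Otherwise
$$\delta\Delta/o_v<d'\le2\delta\Delta/o_v<\lambda_v,$$
and (I4) follows from (11). In that case Observation 3 gives $\lambda_v\le K\Delta/o_v$, so there are $O(\log(K/\delta))$ tests. ∎

We can now state the whole algorithm.

**Exact RAP Auction**

*Initialization:* Make every node a seller, with $\varphi=0$. Put
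$$\sigma_v=\max_{i\in\mathcal W}\gamma_{iv}s_i,\qquad d_v=2\delta\sigma_v,\qquad\Delta=\max\{1,\max_v\sigma_v\Phi_v(d_v)\}.$$
Give source $i$ price $\Delta/s_i$ and quantity $s_i$. Give each sink price 1 and quantity 0. Reset the lots as in Step 4 of a merge.

*Iteration:* Run the price phase, and stop if $\tau^*=0$. Otherwise run the allocation phase.

*Cleanup:* Cancel cycles in the support of $\varphi$ by shifting flow alternately around them, which changes no $\varphi(v)$. While some $\varphi_{ab}>G$, merge $a$ and $b$ and cancel cycles again. Then start the next iteration.

Initially $o_v=\Delta/\sigma_v$, so (11) holds and the reset establishes (I4). The other invariants are immediate.

### A. Recovering an optimal solution

Let $r_v=\sup\{t>0:\Theta_v^+(t)\ge0\}$, with $r_v=0$ if this set is empty. It is found by at most one single-source call, and it is finite when $v$ contains a source.

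**Proposition 3:** When the auction stops, the block prices
$$\hat P_v=\min\{r_u/\gamma_{uv}:\gamma_{uv}>0\}$$
give an optimal dual solution.

*Proof:* Since $\tau^*=0$, Lemma 3 applies at every level $\tau>0$. For a seller, Proposition 1 and (6) give $P_uS_u^-(P_u)\le K\tau\Delta$ for all $\tau$, so this product is zero. For a buyer, $P_v\le p_v$ gives $\Theta_v^+(P_v)>0$. Thus $P_v\le r_v$ for every block.

The vector $\hat P$ is finite and is the largest dual feasible vector below $r$, so $P\le\hat P\le r$. The dual objective of block $v$ has right derivative $-\Theta_v^-$, so it is non-increasing on $[0,r_v]$. Hence $\hat P$ is at least as good as $P$. ∎

**Proposition 4:** Given optimal prices, an optimal flow can be found with at most two maximum flow computations and one further run of the auction, on costs with two linear pieces.

*Proof:* By (2), an optimal flow uses only arcs with $p_i=c_{ij}p_j$. Such an arc joins two nodes of positive price or two nodes of price zero, so these two parts can be treated separately.

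On the positive part, the variables $p_ix_{ij}$ form an ordinary flow with supplies $p_is_i$ and demands in the intervals $p_j\Theta_j(p_j)$. Such a flow exists, and one maximum flow computation finds it.

On the zero part, every arc satisfies the equality. We need a flow with $z_j\ge e_j:=\Theta_j^-(0)$, and $\mathbf x^*$ shows that one exists. Drop any isolated sinks, and solve RAP on this part with costs
$$-z-C^n\min\{z,e_j\},\qquad C=\max c_{ij}/\min c_{ij}.$$
All its optimal prices are positive, so the auction and one maximum flow give an optimal pair $(\mathbf x,\mathbf p)$.

Suppose $z_j<e_j$, so that $p_j\ge1+C^n$. Let $Y$ be the set of nodes that can reach $j$ using arbitrary arcs forwards and flow-carrying arcs backwards. By (2) and dual feasibility, the price of a sink on such a path is at least $1/C$ times that of the next sink. So every sink $k\in Y$ has $p_k>1$, and hence $z_k\le e_k$.

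The set $Y$ contains every source adjacent to its sinks, and its sources send flow only into $Y$. Therefore
$$\sum_{\text{sources in }Y}p_is_i=\sum_{\text{sinks in }Y}p_kz_k<\sum_{\text{sinks in }Y}p_ke_k.$$
A flow meeting all the $e_k$ would make the right side at most the left side, a contradiction. ∎

## VII. COMPLEXITY

The value of a buyer never falls and always lies in $[\delta,K]$. This limits how long buyers can keep their prices while the unit falls, and we charge the pushes to that time.

**Proposition 5:** The auction stops after $O(n^2\log n)$ iterations.

*Proof:* Consider any finite sequence of iterations with $\tau^*>0$, starting from the initialization. By (9), a price phase multiplies the value of buyer $v$ by at least $\kappa_v$, evaluated at $\tau^*$. Let $L$ be the sum of $\ln\kappa_v$ over all these iterations and all buyers. Then
$$L\le2n\ln(K/\delta)=O(n\log n).$$

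Within a price phase, call $v$ *stopped* at level $\tau$ if $\tau<\tau_v$. Let $B(\tau)$ be the number of stopped buyers. The stopped blocks form a union of components of $\varphi$, and if there are any, one of them is a buyer. The integrals $\int_{\tau^*}^1B(\tau)\,d\tau/\tau$ sum to $L$. In the notation of (9),
$$m_v(\tau^*)-m_v^\circ=\int_{\tau^*}^1\mathbf 1[v\text{ stopped}]\,m_v(\tau)\,\frac{d\tau}{\tau}.\tag{12}$$
We count the events by type.

*Conversions and halvings.* There are fewer than $2n$ conversions. At a halving, $\Theta_v^-(o_v)<\lambda_v$, so Observation 3 gives
$$d_v=2\delta\Delta/o_v\ge2\delta\lambda_v/K.$$
Since $d_v\le\lambda_v$, each lot is halved $O(\log n)$ times between merges. This gives $O(n^2\log n)$ events.

*Push events with a seller root.* Let $D=\sum_vg_v$. This is the total value of the sellers minus that of the buyers, and it lies in $[0,G]$. A price phase first lowers $D$ by the *losses* $|m_v-m_v^\circ|$, and then changes it by the signed sum of the terms (12).

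The signed values of the stopped blocks sum to their total surplus, which is at most $G$. So the second change adds at most $GL$ over the whole run. Each conversion or merge changes $D$ by at most $G$, and pushes do not change it. The losses therefore total at most $G(L+3n+1)$.

After a push event with seller root $r$, we have $g_r\ge3$. Only losses at $r$ can reduce $\min\{g_r,3\}$. At the next such event for $r$, we have $m_r^\circ-\varphi(r)=2$. So every such event, except the first for each block, accounts for a separate loss of at least 1. There are $O(n^2\log n)$ of them.

*Push events with a buyer root.* Each raises $F$ by one. Since $F\le K$ and $F$ falls only in merges, it suffices to bound the total fall. Let
$$\Psi=\sum_{\text{sellers}}(m_u-3G)^+,$$
which starts at zero and rises only in price phases.

A stopped seller with $m_u(\tau)>3G$ has $m_u(\tau)\le G\deg(u)+4$ by Lemma 3, where the degree is taken in the support of $\varphi$. Hence $\deg(u)\ge3$ and $m_u(\tau)\le2G(\deg(u)-1)$. Because the support is a forest, the numbers $\deg(u)-1$ of these sellers sum to at most $B(\tau)$. By (12), $\Psi$ rises by at most $2GL$ in total.

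In a merge, $\Psi$ does not rise, and the sellers' total value falls by at most $3G$ more than $\Psi$ does. Also, $F$ always lies between that total minus $G$ and that total. So $F$ falls by at most $4G$ more than $\Psi$ does. The total fall of $F$ is at most $2GL+4Gn=O(n^2\log n)$. ∎

*Proof of Theorem 1:* Correctness follows from Propositions 3–5.

An iteration takes $O(n^2)$ operations for Dijkstra's algorithm, the lot levels and the push. The push adds $O(n)$ pairs to a forest, so cancelling cycles also takes $O(n^2)$ operations. The blocks are disjoint and at most one lot changes. So an iteration needs $O(n)$ demand evaluations and calls of total size $O(n)$.

The initialization and each of the fewer than $n$ merges take $O(n^2\log n)$ operations and demand evaluations. The calls for all the $\lambda_{uv}$ and the stored lot data have total size $O(n^2)$ each time. Combining these counts with Proposition 5 gives the stated bounds.

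In Proposition 4, each maximum flow takes $O(n^3)$ operations. In the second run, a call of size $|J|$ is answered by sorting in $O(|J|\log n)$ operations, which adds only $O(n^3\log^2n)$. ∎

For the search problems studied in [1] and [2], both subroutines can be written out.

**Corollary 1:** If $f_j(z)=v_je^{-z}$ with $v_j>0$, then RAP can be solved exactly in $O(n^4\log n)$ real operations, counting $\exp$ and $\ln$ as operations.

*Proof:* For $p>0$, $\Theta_j(p)=(\ln(v_j/p))^+$. A single-source call solves
$$\sum_{j\in J}\omega_j\big(\ln(v_j/\omega_j)-\ln t\big)^+=s.$$
This equation is piecewise linear in $\ln t$, so sorting solves it in $O(|J|\log n)$ operations. ∎

## VIII. CONCLUSIONS

We have shown that RAP with arbitrary gains and closed convex non-increasing costs reduces exactly to demand evaluations and single-source problems. The numbers of real arithmetic operations and subroutine calls are bounded by polynomials in the number of nodes alone.

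The result assumes exact arithmetic and a single-source subroutine, which the approximate auction of [1] does not need. When moderate accuracy suffices and the data are well scaled, the bounds of [3] and [4] can be smaller. We have not tested the algorithm numerically. Natural next steps are an analysis with inexact subroutines, a bound that exploits sparse graphs, and an extension to convex costs on arcs.
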